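# Competitive Closeness Testing by a Single Shuffle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Acharya, Das, Jafarpour, Orlitsky and Pan gave an efficient test for whether two length-$n$ sequences come from the same distribution. On any alphabet, its error probability is at most $\sqrt{\delta}\exp(7n^{2/3})$ whenever some symmetric test has error probability below $\delta$. We give a short, self-contained proof of their theorem. Their statistic is the reciprocal of the probability that shuffling the observations preserves the joint profile. Whenever the profile is preserved, a test based on it answers the same way before and after the shuffle, and a good test rarely does so. The proof also improves the bound, to $\sqrt{\delta}\exp(5n^{2/3})$ for identical distributions and to $(2n+2)\sqrt{\delta}$ for different ones.

## 1. Introduction

Closeness testing asks whether two samples have a common source. Most guarantees for this problem depend on the alphabet size. Acharya et al. [1] instead compared a single test with the best symmetric test designed for the distributions at hand. They proved such a guarantee for a test based on pattern maximum likelihood, and then for an efficient test based on counting patterns.

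The second result is their main theorem, and we prove it without passing through maximum likelihood. We also recover the first. In both cases the test and its threshold are unchanged.

### 1.1. Problem definition

All distributions are over a finite or countable alphabet $\mathcal A$. Let $\overline X_1$ and $\overline X_2$ be independent length-$n$ sequences, drawn *i.i.d.* from $p_1$ and $p_2$ respectively. A *test* $\Delta$ labels the pair `same` or `diff`. Its error probability $P_{\rm e}^n(\Delta,p_1,p_2)$ is the probability of `diff` if $p_1=p_2$, and of `same` otherwise.

The *joint pattern* of $(\overline x_1,\overline x_2)$ is the partition of the positions $\{1,\dots,2n\}$ of the concatenation $\overline x_1\overline x_2$ in which two positions share a block when they hold the same symbol. Numbering the blocks in order of first appearance gives the string notation of [1, 10]. A test is *symmetric* if it is a function of the joint pattern.

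A pair $p_1\ne p_2$ is *$(n,\delta)$-different* if some symmetric test $\Delta$, which may depend on the pair, satisfies

$$P_{\rm e}^n(\Delta,p_1,p_2)<\delta\qquad\text{and}\qquad P_{\rm e}^n(\Delta,p,p)<\delta\quad\text{for all }p.$$

### 1.2. Two tests based on patterns

The *joint profile* $\varphi=\varphi(\overline x_1,\overline x_2)$ lists, for each $(i,j)\neq(0,0)$, the number $\varphi_{i,j}$ of blocks with $i$ positions in the first half and $j$ in the second. Let $\Phi^{n,n}$ be the set of joint profiles. We write $p_{1,2}(\varphi)$ for the probability of $\varphi$ under $(p_1,p_2)$, and $p(\varphi)$ for its probability under $(p,p)$.

The *pooled profile* $\varphi(\overline x_1\overline x_2)$ lists only the number $\varphi_m=\sum_{i+j=m}\varphi_{i,j}$ of blocks of each size $m$. For either kind of profile, $N(\cdot)$ denotes the number of partitions that have it. The ratio

$$\rho(\varphi)\stackrel{\rm def}{=}\frac{N(\varphi(\overline x_1,\overline x_2))}{N(\varphi(\overline x_1\overline x_2))}$$

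depends only on the joint profile, and takes $\mathcal O(n)$ arithmetic operations to compute (Appendix A).

The two tests of [1] are as follows.

- The *maximum-likelihood test* $\Delta^{\hat P(\Psi)}_{n,\delta}$ divides the supremum of the joint pattern's probability over all pairs of distributions by its supremum over identical pairs. It outputs `diff` exactly when this ratio exceeds $1/\sqrt\delta$.
- The *pattern-count test* $\Delta^{N(\varphi)}_{n,\delta}$ outputs `diff` exactly when $1/\rho(\varphi)>1/\sqrt\delta$, that is, when $\rho(\varphi)<\sqrt\delta$.

For $n\ge8$, sufficiently small $\delta$, and pairs that are identical or $(n,\delta)$-different, Theorems 7 and 12 of [1] bound their error probabilities by

$$\sqrt\delta\exp(6n^{2/3})\qquad\text{and}\qquad\sqrt\delta\exp(6n^{2/3})\sqrt{\pi n}\,e^{1/(6n)},$$

respectively. Theorems 3 and 6 below give smaller bounds for all $n\ge1$ and $0<\delta<1$.

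### 1.3. Related work on closeness and permutation tests

Batu et al. [3] tested closeness with a number of samples sublinear in the alphabet size, and Chan et al. [4] determined the optimal number. The competitive approach of [1] builds on the pattern methods of [10] and is developed further in [6]. A later test [2] matches the $n$-sample accuracy of the best symmetric test using $\tilde{\mathcal O}(n^{3/2})$ samples, whereas the theorem considered here gives both tests the same $n$ samples. For a fixed finite alphabet, Grootveld et al. [8] give a streamlined derivation of the optimal error exponent.

Judging an observation by its probability given the pooled data is the principle of the Fisher–Freeman–Halton exact test [7]. Ramdas [11] discusses the error exponents of that test on a fixed finite alphabet. Comparing a permuted sample with an *i.i.d.* sample from the mixture is also an established technique; see Chung and Romano [5] and Han and Niles-Weed [9]. We use both ideas, but rely on no theorem from these papers.

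### 1.4. A proof based on shuffling

The analysis of the pattern-count test in [1] has three stages:

1. It proves a convexity inequality for sums of types and transfers it to sums of profiles.
2. It uses this inequality to compare $1/\rho$ with the maximum-likelihood ratio.
3. It repeats the analysis of the maximum-likelihood test, with a maximizing distribution for each profile and a union bound over profiles.

We instead shuffle the $2n$ observations once. The joint profile survives with probability exactly $\rho$, and the shuffled observations resemble a sample from the single distribution $(p_1+p_2)/2$. For an $(n,\delta)$-different pair, a good test therefore says `diff` before the shuffle and `same` after it. So the profile rarely survives, $\mathbb E\rho$ is small, and Markov's inequality bounds the error.

This argument replaces the second and third stages. The first reduces to a one-line estimate on sequences, Lemma 5, which is the counterpart of [1, Observation 8]. Profiles have to be counted only for the case $p_1=p_2$, and a one-variable estimate suffices.

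The complete proof of the main theorem consists of Lemma 1, Observation 2 and Section 3. It does not use Theorem 3.

## 2. Error analysis of the maximum-likelihood test

We start with two facts about profiles that serve both tests. The first uses the classical generating-function method for partitions [12]. A multivariate version appears in [1, Appendix A]; here we track only the total length.

**Lemma 1** *For all $n\ge1$, $\ |\Phi^{n,n}|<\exp(5n^{2/3})$.*

**Proof** Every joint profile satisfies $\sum_{i,j}(i+j)\varphi_{i,j}=2n$, and there are $m+1$ pairs $(i,j)$ with $i+j=m$. Hence for every $t>0$,

$$|\Phi^{n,n}|\,e^{-2nt}\le\prod_{(i,j)\ne(0,0)}\ \sum_{k\ge0}e^{-t(i+j)k}=\prod_{m\ge1}\Big(1+\frac1{e^{tm}-1}\Big)^{m+1}.$$

For $u>0$ we have $\ln(1+u)<u$ and $e^u-1=2e^{u/2}\sinh(u/2)\ge ue^{u/2}$. Together with $m+1\le2m$, these give

$$\ln|\Phi^{n,n}|-2nt<\sum_{m\ge1}\frac{2m}{tm\,e^{tm/2}}=\frac{2}{t\,(e^{t/2}-1)}\le\frac4{t^2}.$$

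Take $t=2n^{-1/3}$. □

The second fact is the standard reduction of a symmetric test to a randomized function of the profile [3].

**Observation 2** *Under any pair of distributions, joint patterns with the same joint profile are equally likely. Consequently, if $(p_1,p_2)$ is $(n,\delta)$-different, there is a function $f:\Phi^{n,n}\to[0,1]$ such that*

$$\sum_\varphi p_{1,2}(\varphi)\big(1-f(\varphi)\big)<\delta\qquad\text{and}\qquad\sum_\varphi p(\varphi)f(\varphi)<\delta\quad\text{for all }p.\tag{1}$$

**Proof** Given two patterns with the same joint profile, match their blocks according to the counts $(i,j)$. This yields a permutation of the positions that preserves each half and carries one pattern to the other. Such a permutation preserves the distribution of $\overline X_1\overline X_2$, which proves the first claim.

Now take a test witnessing that $(p_1,p_2)$ is $(n,\delta)$-different. Let $f(\varphi)$ be the fraction of patterns with joint profile $\varphi$ that it labels `diff`. The sums in (1) are its error probabilities. □

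The next proof is essentially that of [1, Theorem 7]. The factor 2 accommodates competing tests that label two patterns with the same profile differently.

**Theorem 3** *For all $n\ge1$, all $0<\delta<1$, and all $(p_1,p_2)$ that are identical or $(n,\delta)$-different,*

$$P_{\rm e}^n\big(\Delta^{\hat P(\Psi)}_{n,\delta},p_1,p_2\big)<2\sqrt\delta\exp(5n^{2/3})<\sqrt\delta\exp(6n^{2/3}).$$

**Proof** Let $a(\varphi)$ and $b(\varphi)$ be the suprema of the probability of $\varphi$ over all pairs and over identical pairs, respectively. By Observation 2, the test statistic equals $a(\varphi)/b(\varphi)$. By Lemma 1, it suffices to show that each mislabeled profile has probability at most $2\sqrt\delta$.

If $p_1=p_2=p$ and $\varphi$ is labeled `diff`, then $p(\varphi)\le b(\varphi)<\sqrt\delta\,a(\varphi)\le\sqrt\delta$.

Suppose the pair is $(n,\delta)$-different and $\varphi$ is labeled `same`. If $f(\varphi)\le\frac12$, then (1) gives $p_{1,2}(\varphi)<2\delta<2\sqrt\delta$. Otherwise (1) gives $b(\varphi)\le2\delta$, so $p_{1,2}(\varphi)\le a(\varphi)\le b(\varphi)/\sqrt\delta\le2\sqrt\delta$. □

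## 3. Error analysis of the pattern-count test

To *shuffle* a pair of length-$n$ sequences, concatenate them, apply an independent uniformly random permutation to the $2n$ positions, and cut the result into two halves.

**Observation 4** *If $(\overline x_1,\overline x_2)$ has joint profile $\varphi$, then its shuffle has joint profile $\varphi$ with probability $\rho(\varphi)$.*

**Proof** Permutations act transitively on the partitions with given block sizes. The shuffled pattern is therefore uniform over the $N(\varphi(\overline x_1\overline x_2))$ partitions with the original pooled profile. These include all $N(\varphi(\overline x_1,\overline x_2))$ partitions with joint profile $\varphi$. □

For example, shuffling $(\texttt{aa},\texttt{bb})$ produces the three pairings of four positions with equal probability. Only one keeps each symbol within a single half, so $\rho=1/3$.

**Lemma 5** *Let $\overline Y=\overline Y_1\overline Y_2$ be the shuffle of $(\overline X_1,\overline X_2)$, and let $q=(p_1+p_2)/2$. For all $\overline y\in\mathcal A^{2n}$,*

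$$\Pr(\overline Y=\overline y)\le(2n+1)\prod_{i=1}^{2n}q(y_i).$$

**Proof** The positions that receive the entries of $\overline X_1$ form a uniformly random $n$-subset $S$ of $\{1,\dots,2n\}$. Extending the sum from $n$-subsets to all subsets,

$$\binom{2n}{n}\Pr(\overline Y=\overline y)=\sum_{|S|=n}\ \prod_{i\in S}p_1(y_i)\prod_{i\notin S}p_2(y_i)\le\prod_{i=1}^{2n}\big(p_1(y_i)+p_2(y_i)\big)=4^n\prod_{i=1}^{2n}q(y_i).$$

Finally, $\binom{2n}{n}\ge4^n/(2n+1)$, since it is the largest of $2n+1$ binomial coefficients that sum to $4^n$. □

We can now prove the main theorem.

**Theorem 6** *For all $n\ge1$ and all $0<\delta<1$,*

$$P_{\rm e}^n\big(\Delta^{N(\varphi)}_{n,\delta},p_1,p_2\big)<\begin{cases}\sqrt\delta\exp(5n^{2/3})&\text{if }p_1=p_2,\\[2pt](2n+2)\sqrt\delta&\text{if }(p_1,p_2)\text{ is }(n,\delta)\text{-different.}\end{cases}$$

*In particular, the error probability is below $\sqrt\delta\exp(5n^{2/3})$ in both cases.*

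**Proof** Suppose $p_1=p_2=p$. Every permutation of the positions preserves the distribution of $\overline X_1\overline X_2$, so patterns with the same pooled profile are equally likely. A fraction $\rho(\varphi)$ of those in the pooled class of $\varphi$ have joint profile $\varphi$, so $p(\varphi)\le\rho(\varphi)$. By Lemma 1, the error probability is

$$\sum_{\varphi:\,\rho(\varphi)<\sqrt\delta}p(\varphi)\le\sqrt\delta\,|\Phi^{n,n}|<\sqrt\delta\exp(5n^{2/3}).$$

Now suppose $(p_1,p_2)$ is $(n,\delta)$-different, and take $f$ from Observation 2. Let $\varphi_X$ and $\varphi_Y$ be the joint profiles before and after a shuffle. Then

$$\mathbf 1\{\varphi_X=\varphi_Y\}\le\big(1-f(\varphi_X)\big)+f(\varphi_Y),$$

because the right side is nonnegative and equals 1 when the profiles agree. We take expectations.

- The left side has mean $\mathbb E\,\rho(\varphi_X)$, by Observation 4.
- The term $1-f(\varphi_X)$ has mean below $\delta$, by (1).
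- The term $f(\varphi_Y)$ has mean at most $(2n+1)\sum_\varphi q(\varphi)f(\varphi)<(2n+1)\delta$, by Lemma 5 and (1).

Hence

$$\mathbb E\,\rho(\varphi_X)<(2n+2)\,\delta.\tag{2}$$

By Markov's inequality, the error probability $\Pr\big(\rho(\varphi_X)\ge\sqrt\delta\big)$ is below $(2n+2)\sqrt\delta$.

The last claim follows from $2n+2\le4n<\frac12(5n^{2/3})^2<\exp(5n^{2/3})$. □

## 4. Related and open problems

The proof of Theorem 6 applies unchanged to the test that outputs `diff` when $\rho<\tau$, for any $\tau>0$. The two error bounds become $\tau\exp(5n^{2/3})$ and $(2n+2)\delta/\tau$. Choosing $\tau$ to balance them gives error probability below

$$\sqrt{(2n+2)\delta}\,\exp\big(\tfrac52n^{2/3}\big).$$

The authors of [1] ask which pairs are $(n,\delta)$-different. The mean of $\rho$ gives an approximate answer when $\delta$ is small. Inequality (2) is a necessary condition. Conversely, if $p_1\neq p_2$ and $\mathbb E\rho(\varphi_X)<\eta$, the threshold $\tau=\sqrt\eta\exp(-\frac52n^{2/3})$ shows that the pair is $\big(n,\sqrt\eta\exp(\frac52n^{2/3})\big)$-different.

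The square root arises from balancing the two errors. We do not know whether some threshold on $\rho$ achieves error probability $\delta\exp(\mathcal O(n^{2/3}))$.

## Appendix A. Computing the statistic

The error analysis needs no formula for $\rho$, but Observation 4 supplies one. The joint profile after a shuffle is determined by the set of positions sent to the first half, which is a uniformly random $n$-subset.

To obtain the profile $\varphi$, first choose, for each $m$, which of the $\varphi_m$ blocks of size $m$ receive each split $(i,j)$. Then choose $i$ positions in each block with split $(i,j)$. Therefore

$$\rho(\varphi)=\binom{2n}{n}^{-1}\prod_{m\ge1}\Bigg(\varphi_m!\prod_{i+j=m}\frac{\binom mi^{\varphi_{i,j}}}{\varphi_{i,j}!}\Bigg),$$

which agrees with the ratio of the pattern counts in [1].

There are at most $2n$ blocks, so the nonzero $\varphi_{i,j}$ can be found from the joint pattern in linear time by radix sort. Given a table of factorials up to $(2n)!$, the formula uses a bounded number of operations per block. The total is $\mathcal O(n)$ arithmetic operations.
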